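# Thin Sprinklers: A Congestion-Driven Sizing Approach to Overload-Free Striping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Load-balanced switches scale to many ports, but they can reorder packets. The Sprinklers switch of Ding, Xu, Dai, Song and Lin prevents this by striping each virtual output queue (VOQ) over an interval of intermediate ports. The interval has a fixed anchor and a size that follows the VOQ's rate. At high load these stripes can span all $N$ ports, which makes them slow to fill, and ports can still be overloaded. In this paper, we ask how much can be achieved when only the sizes adapt to the traffic. For any known rate matrix of load $1-\varepsilon$, we give a sizing algorithm that never overloads a port. With independent uniform anchors, its expected mean stripe size is $O(\min\{\varepsilon^{-2},\sqrt K/\varepsilon\})$, where $K$ is the number of factor-of-two ranges that the rates occupy. In particular, this size does not grow with $N$. For sufficiently large $N$, we prove a matching worst-case lower bound for every traffic-independent choice of anchors and every sizing algorithm.

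## 1 Introduction

A load-balanced switch [1] forwards each packet through one of $N$ intermediate ports, using two fabrics with fixed periodic connections. It needs no central packet scheduler, but packets that take different paths may overtake one another.

Sprinklers [2] removes this reordering. Each VOQ receives a *primary port* once and for all, and uses the dyadic interval of some size $L$ around that port. Its packets are grouped into *stripes* of $L$, one for each port of the interval. Only $L$ responds to the traffic: a VOQ of rate $r$ uses
$$F(r)=\min\{N,\,2^{\lceil\log_2(rN^2)\rceil}\}.$$
Ding et al. prove that this rule cannot overload a port below load about $2/3$, and they bound the probability of overload at higher loads.

Large stripes are expensive. Under Bernoulli arrivals, a VOQ holds $(L-1)/2$ packets on average in its unfinished stripe. Let $\bar L$ be the mean size over all $N^2$ VOQs, counting idle ones as size 1. If every input has load $\rho$, Little's law shows that packets wait on average
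$$N(\bar L-1)/(2\rho) \tag{1}$$
slots for their stripes to fill. Under uniform traffic with $\rho>1/2$, the rule $F$ gives $\bar L=N$.

This leads to our question. *If the primary ports stay fixed and only the sizes adapt, how small can $\bar L$ be without overloading any port?*

### 1.1 Our approach

No other function of the VOQ's own rate can make stripes small and also exclude overload. At any input, some $N/2$ VOQs have their primary ports in the same half of the switch. If each has rate $2\rho/N$ with $\rho>1/2$, that half is overloaded unless the function returns $N$ at this rate. Traffic with $N/2$ such VOQs at every input then has $\bar L\ge N/2$.

We therefore let sizes respond to congestion. Every stripe starts at size $N$ and is repeatedly halved toward its primary port. Its input and its output both track the imbalance that halving creates, and either can stop the process. The difficulty is that one size serves both, so a decision made for an input also changes the loads of an output.

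### 1.2 Contributions of the paper

Let the load be $1-\varepsilon$, with $0<\varepsilon\le1/2$. The rates are assumed known and constant.

- First, we give a polynomial-time sizing algorithm that keeps every queue strictly below capacity, for every rate matrix and every placement of primary ports.
- Second, with independent uniform primary ports, it achieves $\mathbb E\bar L=O(\min\{\varepsilon^{-2},\sqrt K/\varepsilon\})$. Here $K$ counts the factor-of-two ranges occupied by the rates, and can always be replaced by $\log_2N$. The bound $O(\varepsilon^{-2})$ needs only pairwise exchanges between inputs and outputs.
- Third, for large $N$ this bound is optimal in both $K$ and $\varepsilon$, up to an absolute constant. The lower bound covers every placement chosen independently of the traffic, including the Latin square of [2].
- Fourth, with Bernoulli arrivals, equally loaded inputs and a suitable input timetable, these sizes give in-order delivery with mean total delay $O(N)$ at any fixed load.

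### 1.3 Outline of the paper

Sec. 2 discusses earlier work, and Sec. 3 describes the algorithm. Sec. 4 proves the upper and lower bounds. Sec. 5 treats total delay, and Sec. 6 concludes.

## 2 Existing Solutions

### 2.1 Hashing- and Aggregation-Based

Hashing and Uniform Frame Spreading [3] correspond to the extreme sizes $1$ and $N$. The former can be unstable, and the latter has a filling delay of order $N^2$. Yang, Lin and Xu [4] stabilize hashing by diffusing excess traffic over all ports. Their scheme is the closest to ours in spirit, since congestion triggers the wider spreading.

If a small probability of overload is acceptable, Chernoff and union bounds allow one to rescale $F$ so that $\bar L=O(\varepsilon^{-2}\log N)$. Our bounds remove both that probability and the logarithm. For bounded $K$ they also reduce $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

### 2.2 Matching-Based

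The frame-aggregated concurrent matching switch [5] preserves order with $O(N\log N)$ mean delay under Bernoulli traffic, without knowing the rate matrix. The interleaved matching switch [6] uses a known rate matrix, as we do, to emulate a Birkhoff–von Neumann switch. Both compute matchings between inputs and outputs, and neither confines a VOQ to an interval around a fixed port.

### 2.3 Thinning-Based

Stopping a stripe removes one term from a random signed sum. This relates our problem to reducing the discrepancy of a random sample by deleting or moving a few points. Dyadic decompositions are used for that purpose by Dwivedi et al. [7] and by Smirnov and Vershynin [8, 9].

In particular, [9, Proposition 2] keeps a signed sum of vectors $a_1,\dots,a_m$ within $T$ in each coordinate, online, with at most $\sum\|a_e\|_1/T$ expected deletions. We need accuracy comparable to a single term, where that bound can be of order $m$. Lemma 1 below works offline and deletes $O(\sqrt{mN})$ terms.

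## 3 Our scheme

### 3.1 Model and Notation

Let $N\ge2$ be a power of two. Logarithms are to base 2, and $C$ denotes an absolute constant that may change from line to line.

We call the $N$ inputs and $N$ outputs *terminals*, and view a VOQ $e$ as an edge between its two terminals. A rate matrix $(r_e)$ has *load* $1-\varepsilon$ if the rates at each terminal sum to at most $1-\varepsilon$. It has *$K$ scales* if its positive rates are covered by $K$ intervals of the form $[a,2a)$. The *weight* of $e$ is $w_e=Nr_e$, so $\sum_e w_e\le N^2$. VOQs of rate zero receive size 1 and are skipped by the algorithm.

A *placement* gives each VOQ a primary port $\pi(e)$. A *block* is a dyadic interval of intermediate ports. A *sizing* chooses a block $I_e\ni\pi(e)$ for each $e$. We write $L_e=|I_e|$ and $\bar L=N^{-2}\sum_eL_e$. The utilization of the queue between terminal $v$ and port $\ell$ is
$$X_v(\ell)=\sum_{e\ni v:\ \ell\in I_e}w_e/L_e .$$
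A sizing is *feasible* if all $X_v(\ell)\le1$. Feasibility is necessary for stability, and strict inequality is the stability criterion of [2].

Let $B$ be a block with halves $B^+$ and $B^-$, and let $\pi(e)\in B$. At $B$, the VOQ $e$ has *share* $x_e=w_e/|B|$ and *sign* $\sigma_e=\pm1$, according to which half contains $\pi(e)$. Write $\bar X_v(B)$ for the average of $X_v$ over $B$. Every sizing satisfies
$$\bar X_v(B^\pm)=\bar X_v(B)\pm\Delta_v(B),\qquad \Delta_v(B)=\sum_{e\ni v:\ I_e\subsetneq B}\sigma_ex_e. \tag{2}$$

### 3.2 Intuition Behind the Approach

By (2), the deviation of $X_v(\ell)$ from its average is a sum of imbalances along the path of blocks leading to $\ell$. We can afford a total of about $\varepsilon$.

Shares below $\varepsilon^2$ contribute variance $O(\varepsilon^2)$ along the whole path, however long it is. Such stripes can be halved without looking at their signs. Larger shares can still be halved if we stop a few stripes to cancel the imbalance. Rounding leaves an error of one share, and the errors from $K$ scales add in squares. This allows shares up to $\varepsilon/\sqrt K$.

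Some paths will be unlucky, and a union bound over them would cost a factor $\log N$. Instead, a terminal that exhausts its allowance within a block continues there with a smaller allowance and stricter thresholds.

### 3.3 Balancing Two Halves

We use Dudley's bound [10, Sec. 8.3]. For points $a_1,\dots,a_m$, a family $\mathcal H$ of sets of VC dimension $D\ge1$, and independent uniform signs,
$$\mathbb E\sup_{H\in\mathcal H}\Big|\sum_e\sigma_e\mathbf 1\{a_e\in H\}\Big|\le C\sqrt{mD}. \tag{3}$$

**Lemma 1.** *Given $m$ VOQs with positive shares, there is a polynomial-time rule that maps their signs $\sigma$ to a subset $Z(\sigma)=Z(-\sigma)$ such that, at every terminal $v$,*
$$\Big|\sum_{e\ni v,\ e\notin Z}\sigma_ex_e\Big|\le\max_{e\ni v}x_e .$$
*For independent uniform signs, $\mathbb E|Z|\le C\sqrt{mN}$.*

*Proof.* For $e=uv$, put $a_e=x_e(\mathbf 1_u+\mathbf 1_v)\in\mathbb R^{2N}$. Minimize $\sum_e(1-y_e)$ over $y\in[0,1]^m$ subject to $\sum_ey_e\sigma_ea_e=0$. The point $y=0$ is feasible. By duality, the optimum equals
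$$\max_p\sum_e\min\{1,\sigma_e\langle p,a_e\rangle\}\le\sup_p\sum_e\sigma_e\,\phi(\langle p,a_e\rangle),$$
where $\phi(t)=\max\{-1,\min\{1,t\}\}$ is odd. Now $\phi(t)=\int_{-1}^1\mathbf 1\{t>\tau\}\,d\tau-1$, and half-spaces in $\mathbb R^{2N}$ have VC dimension $2N+1$. By (3), the expected optimum is $O(\sqrt{mN})$.

We round an optimal vertex $y$, using its forest structure as in [11]. The vectors $a_e$ with fractional $y_e$ are linearly independent. Since the graph is bipartite, these edges form a forest. Root each tree and work outward.

At a terminal $v$, rounding the parent edge has moved the sum $\sum_{e\ni v}y_e\sigma_ex_e$ from zero by at most $\max_{e\ni v}x_e$. The two roundings of a child edge move this sum in opposite directions, each by at most that amount. Always choose a direction opposing the current sum. The required bound is then preserved.

Let $Z$ consist of the edges whose final value is 0. Rounding adds at most $\min\{m,2N\}\le\sqrt{2mN}$ to the objective. To obtain $Z(\sigma)=Z(-\sigma)$, apply the procedure to whichever of $\pm\sigma$ has first entry $+1$. ∎

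### 3.4 Operations of the Sizing Algorithm

Let $K$ be the smaller of $\log N$ and the number of scales. For $s\ge0$, define
$$\beta_s=\varepsilon2^{-s}/8,\qquad \theta_s=\kappa\beta_s^2,\qquad\kappa=2^{-11}.$$

Blocks are processed from the largest to the smallest. A VOQ that has reached $B$ is either *stopped*, which sets $I_e=B$, or *passed* to the half containing $\pi(e)$. It stops automatically at a block of size 1. A VOQ may also be *marked*, and marks are permanent.

In each block, terminal $v$ has a *stage* $s_v$ and two counters $c_v^+$ and $c_v^-$. To *update $v$ by $\delta$*, add $\delta$ to $c_v^+$ and subtract it from $c_v^-$. If either counter now exceeds $\beta_{s_v}$ in absolute value, increase $s_v$ by one and reset both to zero. For $e=uv$, write $\theta(e)=\min\{\theta_{s_u},\theta_{s_v}\}$, using the current stages.

Initially all VOQs are unmarked and at the block of size $N$. All stages and counters are zero.

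**Algorithm 1** (processing a block $B$ with $|B|\ge2$).

1. Examine the unmarked VOQs at $B$ in a fixed order. If $x_e>\theta(e)$, mark $e$ without reading its sign. Otherwise pass $e$ and update both of its terminals by $\sigma_ex_e$.
2. Stop every marked VOQ with $x_e>\sqrt{\theta(e)/K}$.
3. Apply Lemma 1 to the remaining marked VOQs. Stop those in $Z$ and pass the others. Update each terminal once, by the sum of $\sigma_ex_e$ over its VOQs passed in this step.
4. In $B^\pm$, start each terminal $v$ at stage $s_v$, with both counters equal to $c_v^\pm$.

The *local version* replaces Steps 2 and 3 by stopping all marked VOQs. Each of its decisions involves only one input and one output. If the VOQs $(i,j)$ are examined in order of $j-i \bmod N$, it runs in $N\log N$ rounds of disjoint pairwise exchanges.

## 4 Stability and stripe size analysis

### 4.1 Formal statement of the results

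**Theorem 1.** *Fix a rate matrix of load $1-\varepsilon$, and let $K$ be as in Sec. 3.4.*

*(a) For every placement, the algorithm gives $X_v(\ell)\le1-\varepsilon/2$ for all $v$ and $\ell$.*

*(b) If the primary ports are independent and uniform, then $\mathbb EL_e\le1+Cw_e/\varepsilon^2$ for every VOQ $e$. Hence $\mathbb E\bar L\le C/\varepsilon^2$.*

*(c) Under the same assumption, $\mathbb E\bar L\le C\sqrt K/\varepsilon$.*

*Parts (a) and (b) also hold for the local version.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $K\ge1$ be an integer, and suppose*
$$\log N\ge C_0\min\{K\log(2/\varepsilon),\ \varepsilon^{-2}\}.$$
*For every probability distribution over placements, there is a rate matrix with $K$ scales and all row and column sums equal to $1-\varepsilon$ such that*
$$\mathbb E\Big[\min_{\text{feasible sizings}}\bar L\Big]\ge\frac1{C_0}\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt K}{\varepsilon}\Big\}.$$

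Together, the theorems determine the best possible worst-case value of $\mathbb E\bar L$ in the following cases.

| Traffic | Switch size | Optimal mean stripe size |
|---|---|---|
| Positive rates in one interval $[a,2a)$ | $N\ge(2/\varepsilon)^{C_0}$ | $\Theta(1/\varepsilon)$ |
| $K\le\varepsilon^{-2}$ scales | $N\ge(2/\varepsilon)^{C_0K}$ | $\Theta(\sqrt K/\varepsilon)$ |
| Unrestricted | $\log N\ge C_0\varepsilon^{-2}$ | $\Theta(1/\varepsilon^2)$ |

For unrestricted traffic and any $N\ge(2/\varepsilon)^{C_0}$, Theorem 1 is optimal within a factor $O(\sqrt{\log(2/\varepsilon)})$. To see this, take $K=\lfloor\log N/(C_0\log(2/\varepsilon))\rfloor$ in Theorem 2.

### 4.2 Proof of Theorem 1

#### 4.2.1 No Queue Is Overloaded

Fix $v$ and $\ell$, and follow the blocks containing $\ell$. In each block, watch the counter of $v$ belonging to the half that contains $\ell$. By (2), the changes to this counter, excluding resets, sum to $X_v(\ell)-\sum_{e\ni v}r_e$.

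An update in stage $s$ has absolute value at most $\theta_s$ in Step 1, and at most $\sqrt{\theta_s/K}$ in Step 3. Both are at most $\beta_s$. The net change during stage $s$ is therefore at most $2\beta_s$. Since $\sum_s2\beta_s=\varepsilon/2$, part (a) follows.

A VOQ that reaches a block $B$ places all of its weight inside $B$. So we also have, for every placement,
$$\sum_{e\ni v:\ e\text{ reaches }B}x_e\le\bar X_v(B)\le1. \tag{4}$$

#### 4.2.2 High Stages Are Rare

From now on the primary ports are independent and uniform. Let $S(v,\ell)$ be the last stage of $v$ on the path to $\ell$.

**Lemma 2.** *(i) $\mathbb P(S(v,\ell)\ge s)\le16^{-s}$.*

*(ii) The probability that a given VOQ is marked while its share is at most $x$ is at most $q(x):=\min\{1,\,2(x/\theta_0)^2\}$.*

*Proof.* (i) Expose the execution on the blocks containing $\ell$, revealing each sign only when it is read. The signs of a VOQ are the successive bits of its primary port, so unread signs remain independent and uniform.

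Every update has conditional mean zero. In Step 1, the decision to pass precedes the reading of the sign. In Step 3, the update is an odd function of fresh signs, because $Z(\sigma)=Z(-\sigma)$.

Condition on the history up to the moment when $v$ enters stage $s$, and let $B$ be the current block. Let $M_t$ be the watched counter from then on, frozen just before its next reset. It is a martingale starting at zero. The other counter equals $2M_{t'}-M_t$, where $t'$ is the later of the start of the stage and the start of the current block. Thus $v$ can enter stage $s+1$ only if $\max_t|M_t|>\beta_s/3$. We bound the expected sum of squared increments of $M$.

*Step 1.* Consider a VOQ at $v$ that has reached $B$ and has share $x$ there. It reaches the block $k$ levels lower on our path with conditional probability at most $2^{1-k}$. The factor 2 allows for its sign at $B$ having been read already. It causes a Step 1 update there during stage $s$ only if $2^kx\le\theta_s$. Its expected contribution is at most
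$$\sum_{k\ge0:\ 2^kx\le\theta_s}2^{1-k}(2^kx)^2\le4\theta_sx.$$
By (4), these contributions total at most $4\theta_s$.

*Step 3.* Each block has one such update. It is bounded by the share of some VOQ, and that share is at most $T=\sqrt{\theta_s/K}$. If $K=\log N$, the squares total at most $KT^2=\theta_s$. Otherwise, charge the update to the scale of that VOQ. The shares of one scale lie in an interval $[a,2a)$ that doubles at each level. Each scale is therefore charged at most $T^2(1+1+\frac14+\frac1{16}+\cdots)\le3T^2$. The total is at most $3\theta_s$.

Doob's inequality now gives
$$\mathbb P\big(\max_t|M_t|>\beta_s/4\big)\le\frac{16\cdot7\theta_s}{\beta_s^2}=112\kappa\le\frac1{16}. \tag{5}$$
Induction on $s$ proves (i).

(ii) Condition on $\pi(e)=\ell$, and repeat the argument for a terminal of $e$, halting when $e$ is marked. Until then, $e$ takes no part in Step 3. Its own updates during stage $s$ form a geometric sequence with total at most $2\theta_s\le\beta_s/12$. The other updates still form a martingale satisfying (5). Since $\frac14+\frac1{12}=\frac13$, the terminal reaches stage $s$ before $e$ is marked with probability at most $16^{-s}$.

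Let $s\ge0$ be least with $\theta_s<x$. If $e$ is marked at a share of at most $x$, one of its two terminals has reached stage $s$. This has probability at most $2\cdot16^{-s}=2(\theta_s/\theta_0)^2\le2(x/\theta_0)^2$. ∎

A VOQ stops at a block of size at least 2 only after being marked. Hence $\mathbb P(L_e\ge L)\le q(w_e/L)$ for all $L>1$. Integration gives $\mathbb EL_e\le1+Cw_e/\theta_0$, which is part (b). The same arguments, without Step 3, apply to the local version.

#### 4.2.3 Counting the Stopped Stripes

We bound $\mathbb E\sum_eL_e$ according to where the VOQs stop. Stripes of size 1 contribute at most $N^2$.

Charge a VOQ stopped in Step 2 to a terminal $v$ that attains $\theta(e)$. If its interval contains $\ell$, it contributes more than $\sqrt{\theta_{S(v,\ell)}/K}$ to $X_v(\ell)\le1$. So at most $C2^{S(v,\ell)}\sqrt K/\varepsilon$ intervals charged to $v$ contain $\ell$. Lemma 2(i) gives $\mathbb E2^{S(v,\ell)}\le2$. Summing over the $2N^2$ pairs $(v,\ell)$ bounds the expected total size of these intervals by $CN^2\sqrt K/\varepsilon$.

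Let $m_B$ be the number of VOQs entering Step 3 at $B$. Their signs are fresh. By Lemma 1, concavity of the square root and Lemma 2(ii), the stripes of size $2^k$ stopped in Step 3 have expected total size at most
$$C\sum_{|B|=2^k}2^k\sqrt{N\,\mathbb Em_B}\le CN\Big(2^k\sum_{|B|=2^k}\mathbb Em_B\Big)^{1/2}\le CN\Big(\sum_e2^kq(w_e2^{-k})\Big)^{1/2}.$$
Let $W_i$ be the total weight of the VOQs with $w_e\in[2^i,2^{i+1})$. Those with $i=j+k$ contribute at most $W_{j+k}2^{-j}q(2^{j+1})$ to the last sum. Summing over $k$ and using subadditivity of the square root, we obtain at most
$$CN\sum_{j\in\mathbb Z}\sqrt{2^{-j}q(2^{j+1})}\ \sum_{k=1}^{\log N}\sqrt{W_{j+k}}.$$
The inner sum has at most $2K$ nonzero terms, and $\sum_iW_i\le N^2$. By Cauchy–Schwarz it is at most $N\sqrt{2K}$. Finally,
$$\sum_j\sqrt{2^{-j}q(2^{j+1})}\le C\sum_j\min\{2^{-j/2},\ 2^{j/2}\varepsilon^{-2}\}\le C/\varepsilon .$$
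This proves part (c). ∎

### 4.3 Proof of Theorem 2

We construct traffic that creates an imbalance at many well-separated levels. Cancelling an imbalance requires large stripes, and leaving most of them uncancelled exhausts the spare capacity.

#### 4.3.1 The Traffic

Put $\eta=10^{-11}$ and
$$k=\min\Big\{K,\Big\lfloor\frac{\eta}{2500\,\varepsilon^2}\Big\rfloor\Big\}.$$
If $k=0$, then $\varepsilon$ exceeds an absolute constant and the bound $\bar L\ge1$ suffices. So assume $k\ge1$, which forces $\varepsilon\le1/64$. Since $k=\Theta(\min\{K,\varepsilon^{-2}\})$, it is enough to prove a bound $\Omega(\sqrt k/\varepsilon)$.

Set $d=\eta/(k\varepsilon^2)\ge2500$. Let $M$ and $D_0$ be the least powers of two with $M\ge512d$ and $D_0\ge\varepsilon^{-2}$. For $1\le t\le k$, put
$$D_t=D_0M^t,\qquad u_t=D_t/(kd).$$
Now $\log D_k=O(\log(2/\varepsilon)+k\log d)$, which is both $O(K\log(2/\varepsilon))$ and $O(\varepsilon^{-2})$. Thus $D_k\le N$ when $C_0$ is large.

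Take independent Bernoulli variables $\xi_{jt}$ of mean $d/D_t$, for $j\in\mathbb Z_N$ and $1\le t\le k$. Let $Y_j=\sum_tu_t\xi_{jt}$. Then $\mathbb EY_j=1$, and each positive $Y_j$ lies in some $[u_t,2u_t)$. The *random matrix* has weights
$$w_{ij}=\gamma Y_{j-i},\qquad\gamma=(1-\varepsilon)N\Big/\sum_jY_j .$$
The *uniform matrix* has all weights equal to $1-\varepsilon$. It also replaces the random matrix when every $Y_j$ is zero. Both have at most $K$ scales, and their rates have row and column sums $1-\varepsilon$.

Fix a placement, a feasible sizing for each matrix, and an input $v$. Let $\bar L_v$ be the mean size at $v$. We show that $\bar L_v=\Omega(\sqrt k/\varepsilon)$ either for the uniform matrix or in expectation for the random matrix. The theorem then follows by averaging over inputs, placements and a fair choice between the two kinds of traffic, since some matrix attains the average.

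Let $n_B$ count the VOQs of $v$ whose primary port is in $B$. Suppose that, for some $t$, at least $1/16$ of the blocks of size $D_t$ have $n_B<D_t/4$. Let $U$ be their union, and use the uniform matrix. Feasibility forces $\sum_{\ell\in U}X_v(\ell)\ge|U|-\varepsilon N$. Stripes of size at most $D_t$ supply at most $|U|/4$ of this. Hence at least $3|U|/4-\varepsilon N\ge N/32$ stripes are larger than $D_t$, and
$$\bar L_v\ge\varepsilon^{-2}/32\ge\sqrt k/(32\varepsilon).$$

We may therefore assume that no such $t$ exists, and use the random matrix. Number the VOQs of $v$ so that VOQ $j$ has weight $\gamma Y_j$.

#### 4.3.2 Imbalance at Many Levels

Choose a port $\ell$ uniformly and independently of the traffic. Let $B_t$ be the block of size $D_t$ containing it. Call $t$ *good* if:

1. $D_t/4\le n_{B_t}\le16D_t$;
2. $\xi_{jt'}=0$ whenever $\pi(j)\in B_t$ and $t'>t$;
3. $\big|\sum_{\pi(j)\in B_t}\sigma_jY_j\big|\ge u_t\sqrt d/100$, with signs taken at $B_t$;
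4. $\sum_jY_j\le16N$.

By our assumption and Markov's inequality, condition 1 fails with probability at most $1/8$. Condition 4 fails with probability at most $1/16$. For a block satisfying condition 1, condition 2 fails with probability at most $16D_t\cdot2d/D_{t+1}\le1/16$.

For condition 3, fix such a block and all $\xi_{jt'}$ with $t'\ne t$. The sum is then a constant plus $u_tR$, where $R=\sum_{\pi(j)\in B_t}\sigma_j\xi_{jt}$ has variance $V\ge d/8$. The characteristic function of $R$ at $\tau$ has modulus at most $\exp(-2V\sin^2(\tau/2))$. Fourier inversion therefore bounds each point probability by $V^{-1/2}\le3/\sqrt d$. So condition 3 fails with probability at most
$$(\sqrt d/50+1)\cdot3/\sqrt d\le1/8.$$
Altogether, each $t$ is good with probability at least $5/8$.

Let $b_t$ count the VOQs of $v$ with primary port in $B_t$ and size at least $D_t$. Averaging over $\ell$ gives
$$\sum_t\mathbb Eb_t=\frac1N\,\mathbb E\sum_j\ \sum_{t:\,D_t\le L_j}D_t\le2\,\mathbb E\bar L_v. \tag{6}$$
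Suppose $t$ is good and $b_t\le\sqrt d/400$. The stripes counted by $b_t$ remove at most $2u_tb_t\le u_t\sqrt d/200$ from the sum in condition 3. Also $\gamma\ge1/32$. Thus (2) gives
$$|\Delta_v(B_t)|\ge\delta:=\frac1{6400\,k\sqrt d}. \tag{7}$$

#### 4.3.3 Exhausting the Spare Capacity

We finish with an elementary form of the weak-type square function inequality for martingales [12]. Put $z(B)=1-\bar X_v(B)$ and $\lambda=8\varepsilon$. For a fixed matrix, $z$ is a nonnegative martingale along the random path to $\ell$, starting at $\varepsilon$. Hence $\mathbb P(z(B_t)>\lambda)\le1/8$.

By (2), the expected increase of $\exp(-z/\lambda)$ on leaving $B$ is
$$\exp(-z(B)/\lambda)\,\big(\cosh(\Delta_v(B)/\lambda)-1\big)\ge0.$$
This is at least $\delta^2/(6\lambda^2)$ when $z(B)\le\lambda$ and $|\Delta_v(B)|\ge\delta$. Since $\exp(-z/\lambda)$ stays in $[0,1]$, the expected number of such blocks on the path is at most
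$$6\lambda^2/\delta^2=384\cdot6400^2\,\eta k\le k/4.$$

By (7), every good $t$ has $z(B_t)>\lambda$, or gives such a block, or has $b_t>\sqrt d/400$. Using (6) for the last case,
$$\frac{5k}8\le\frac k8+\frac k4+\frac{800\,\mathbb E\bar L_v}{\sqrt d}.$$
Therefore $\mathbb E\bar L_v\ge k\sqrt d/3200=\sqrt{\eta k}/(3200\,\varepsilon)$. ∎

**Remark.** The bound depends on the placement being fixed in advance. For $K=1$, the matrices above consist of $m$ cyclic diagonals of equal rate. Round $m$ up to a number $m'\le\min\{N,(1+\varepsilon)m\}$ with $O(\log(2/\varepsilon))$ nonzero binary digits, adding fictitious diagonals. For each digit $2^a$ of $m'$, assign $2^a$ diagonals to the $2^a$ blocks of size $N/2^a$. This traffic-dependent placement is feasible and has $\bar L=O(\log(2/\varepsilon))$, against $\Omega(1/\varepsilon)$ in Theorem 2.

## 5 Expected delay

We now show that stripe size controls the total delay as well as the filling delay. Assume Bernoulli arrivals: independently in each slot, input $i$ receives at most one packet, destined for $j$ with probability $r_{ij}$. A *cycle* is one sweep of an input or output over ports $1,\dots,N$.

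The intermediate ports use the Largest Stripe First policy of [2]. At the inputs, we replace that policy by a timetable. In each cycle, the timetable gives *turns* to VOQs with disjoint intervals. On its turn, a VOQ sends its oldest stripe, provided that stripe was complete at the start of the cycle.

Packet order is preserved as in [2]. Inputs and outputs sweep the ports in the same order, so all ports of a block $B$ see the same sequence of stripes of size at least $|B|$. They serve each such stripe in the same cycle, and stripes with equal intervals are served in arrival order.

**Theorem 3.** *Suppose every input has load exactly $1-\varepsilon$, and a sizing satisfies $X_v(\ell)\le1-\varepsilon/2$ for all $v$ and $\ell$. Under Bernoulli arrivals, there are periodic timetables for which the mean packet delay is*
$$O\big(N\bar L\log(2/\varepsilon)+N/\varepsilon\big).$$

*Proof.* Write $x_e=w_e/L_e$. Choose a large power of two $P$ and integers $m_e$ such that
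$$(1+\varepsilon/8)x_e\le y_e:=m_e/P\le(1+\varepsilon/4)x_e.$$
Give $e$ a total of $m_e$ turns in each period of $P$ cycles. At any input, at most $P$ turns cover each port.

Distribute the turns by recursively halving the period. In a window, each VOQ gives half of its turns, rounded down, to each half-window. The intervals of the leftover turns form a forest under inclusion, with equal intervals ordered arbitrarily. Send those of even depth to the first half and the others to the second.

The leftovers covering a port form a chain, so they split as evenly as possible. By induction, at most $2^t$ turns cover a port in a window of $2^t$ cycles. In particular, the turns of one cycle are disjoint. Each such window also contains $\lfloor2^ty_e\rfloor$ or $\lceil2^ty_e\rceil$ turns of $e$.

Let $2^{t_0}$ be the largest power of two not exceeding $1/y_e$. Any run of $\tau$ cycles splits into at most two pieces lying inside windows of length $2^{t_0}$, and at most two windows of each length between $2^{t_0}$ and $\tau$. The number of turns of $e$ in the run therefore differs from $y_e\tau$ by
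$$O(\log(2+y_e\tau))\le\varepsilon y_e\tau/32+h,\qquad h=O(\log(2/\varepsilon)).$$
So this number lies between $(1+\varepsilon/16)x_e\tau-h$ and $(1+\varepsilon/2)x_e\tau+h$.

Start with an empty switch, and consider the input backlog of $e$ at the start of a cycle. Look back to the last cycle that began with fewer than $L_e$ packets. Every turn after that cycle was used, so the backlog is at most
$$(h+2)L_e+\sup_{\tau\ge0}\big[A_e(\tau)-(1+\varepsilon/16)w_e\tau\big],$$
where $A_e(\tau)$ counts the arrivals in the last $\tau$ cycles. Kingman's bound [13] states that a random walk with step variance $V$ and drift $-\mu<0$ has expected supremum at most $V/(2\mu)$. Here $V\le w_e$, so the expected supremum is at most $8/\varepsilon$. Arrivals within a cycle add at most $N$ packets per input.

Next let $n_{\ell j}$ count the intervals at output $j$ that contain port $\ell$. The queue from $\ell$ to $j$ receives at most $\tau+hn_{\ell j}$ packets in any $\tau N$ slots. It is served once per cycle whenever it is nonempty, so it holds at most $hn_{\ell j}+2$ packets. Moreover, $\sum_{\ell,j}n_{\ell j}=N^2\bar L$.

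The expected number of packets in the switch is thus $O(N^2(h\bar L+1/\varepsilon))$ at all times. The total arrival rate is at least $N/2$, and Little's law completes the proof. ∎

With independent uniform primary ports and the sizes of Theorem 1, the expected delay is
$$O\big(N\min\{\varepsilon^{-2},\sqrt K/\varepsilon\}\log(2/\varepsilon)\big).$$
For small $\varepsilon$ and $N$ as in Theorem 2, formula (1) shows that this is optimal in the worst case up to the factor $\log(2/\varepsilon)$. The comparison covers all traffic-independent placements, all static sizings and all schedulers that send only complete stripes.

## 6 Conclusion

When the rates are known, adapting stripe sizes alone removes all overload from a Sprinklers switch. With independent uniform primary ports, it does so with expected mean stripe size $O(\min\{\varepsilon^{-2},\sqrt K/\varepsilon\})$. In large switches, no traffic-independent placement does better by more than a constant factor.

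Our constants are large, and we make no claim about performance at practical switch sizes. A change of rates still requires the clearance phase of [2]. We also leave open whether the Latin square of [2] attains our size bounds. Theorem 1(a) and Theorem 2 apply to it, but the proofs of Theorem 1(b) and (c) use independence.

## References

[1] C.-S. Chang, D.-S. Lee and Y.-S. Jou. Load balanced Birkhoff–von Neumann switches, part I: one-stage buffering. *Computer Communications* 25, 2002.

[2] W. Ding, J. Xu, J. Dai, Y. Song and B. Lin. Sprinklers: a randomized variable-size striping approach to reordering-free load-balanced switching. arXiv:1407.0006, 2014.

[3] I. Keslassy. *The Load-Balanced Router*. PhD thesis, Stanford University, 2004.

[4] S. Yang, B. Lin and J. Xu. Safe randomized load-balanced switching by diffusing extra loads. *Proc. ACM Meas. Anal. Comput. Syst.* 1(2), 2017.

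[5] B. Lin and I. Keslassy. Frame-aggregated concurrent matching switch. *ANCS*, 2007.

[6] B. Lin and I. Keslassy. The interleaved matching switch architecture. *IEEE Trans. Communications* 57(12), 2009.

[7] R. Dwivedi, O. Feldheim, O. Gurel-Gurevich and A. Ramdas. The power of online thinning in reducing discrepancy. arXiv:1608.02895, 2016.

[8] G. Smirnov and R. Vershynin. Improving discrepancy by moving a few points. arXiv:2503.04100, 2025.

[9] G. Smirnov and R. Vershynin. Thinning to improve two-sample discrepancy. arXiv:2506.20932, 2025.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] J. K. Lenstra, D. Shmoys and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46, 1990.

[12] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.* 37, 1966.

[13] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.
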